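# Online Principal Component Analysis Without Storing a Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online PCA problem of Boutsidis, Garber, Karnin and Liberty, the columns $x_t\in\mathbb R^d$ of a matrix $X$ arrive one at a time, and each must be mapped at once to some $y_t\in\mathbb R^\ell$. The goal is $\min_\Phi\|X-\Phi Y\|_F^2\le \mathrm{OPT}_k+\varepsilon\|X\|_F^2$, where $\Phi$ ranges over isometries. Known algorithms store $\Phi$, which takes at least $dk$ numbers, although the problem never asks for it. We ask how much memory is really needed.

For large $d$ the answer is $k^2/\varepsilon$ bits, up to logarithmic factors. We give a randomized algorithm with this memory and target dimension $\tilde O(k/\varepsilon)$. We also prove that $\Omega(k^2/\varepsilon)$ bits are necessary for every target dimension between $k$ and $\varepsilon d$. If $\Phi$ may be any linear map, nothing about the data has to be remembered. Our bounds therefore determine the price of asking for an isometry.

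## 1 Introduction

Principal Component Analysis (PCA) replaces the columns of $X\in\mathbb R^{d\times n}$ by $k$-dimensional vectors with nearly the same geometry. Its error is $\mathrm{OPT}_k=\mathrm{OPT}_k(X)=\sum_{i>k}\sigma_i(X)^2$. In the online model of [1], the vector $y_t\in\mathbb R^\ell$ is due before $x_{t+1}$ is revealed. The cost of $Y=[y_1,\dots,y_n]$ is

$$\mathrm{ALG}=\min_{\Phi\in\mathcal O_{d,\ell}}\|X-\Phi Y\|_F^2=\|X\|_F^2+\|Y\|_F^2-2\|XY^T\|_*. \tag{1}$$

Here $\mathcal O_{d,\ell}$ is the set of $d\times\ell$ matrices with orthonormal columns, and $\|\cdot\|_*$ is the nuclear norm. The requirement is

$$\mathrm{ALG}\le\mathrm{OPT}_k+\varepsilon\|X\|_F^2. \tag{2}$$

### 1.1 The memory of online PCA

The isometry in (1) only has to exist. A rotation invariant procedure that consumes the $y_t$, such as clustering, never uses it. It is thus conceivable that an algorithm could denoise a stream with too little memory to hold even one of its vectors.

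We say that an algorithm uses $B$ bits if it is in one of $2^B$ states between arrivals. Computation on the current vector is exact, and the input is fixed before the algorithm's random choices. Nonzero inputs are assumed to have norm in $[2^{-n},2^n]$, so that one exponent can be stored. Our algorithm pays for storing its random seed. The lower bounds hold even if $t$ and an unlimited random string are available for free.

Three lines of work bear on the question.

#### 1.1.1 Algorithms that store a basis

The algorithms of [1] use $\Theta(d^2)$ numbers with $\ell=\lceil 8k/\varepsilon^2\rceil$, or $dk\cdot\mathrm{poly}(1/\varepsilon)$ numbers with a larger $\ell$. Later work treats spectral error [2] and multiplicative error [3, 4]. All of these maintain a basis in $\mathbb R^d$. A streaming algorithm that must report a $(1+\varepsilon)$-optimal rank $k$ subspace needs $\Omega(dk/\varepsilon)$ bits [5].

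#### 1.1.2 Random projections

For a random sign matrix $S$ with $O(k/\varepsilon)$ rows, the outputs $y_t=Sx_t$ can be decoded with error $(1+\varepsilon)\mathrm{OPT}_k$ by a *linear* map [6, 7]. It is argued in [1] that this is a substantially weaker guarantee, since the noise survives in $Y$.

Random projections also preserve projection costs [8]. They give estimates of $\mathrm{OPT}_k$ [9] and two-pass anomaly scores [10] in space nearly independent of $d$. We take from these works the idea of compressing first. They do not give guarantee (2), and the sketch dimension $k/\varepsilon^2$ of [8, 9] is too large for our purpose.

#### 1.1.3 Oja's rule on adversarial streams

Oja's rule [11] stores a single vector. Price and Xun [12] use the growth of its iterate to recover the top eigenvector of an adversarial stream with a large spectral ratio. Buzaglo, Garber, Hazan and Shamir [13] show that a random step size gives nearly optimal regret, with $O(dk)$ memory for rank $k$. Their analysis extends the step size to the complex plane, and a related device appears in [14]. We borrow this idea and actually run the rule with a complex step. Low regret alone does not provide the single isometry required in (1).

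### 1.2 Our contributions

Theorem 9 gives an algorithm that satisfies (2) in expectation, with

$$\ell=\frac k\varepsilon\,\mathrm{polylog}\frac k\varepsilon\qquad\text{and}\qquad B=\frac{k^2}\varepsilon\,\mathrm{polylog}\frac k\varepsilon\cdot\log(nd).$$

It needs neither a spectral gap nor advance knowledge of $\|X\|_F$. Theorem 10 shows that $B=\Omega(k^2/\varepsilon)$ whenever $k\le\ell\le\varepsilon d$. To our knowledge, these are the first upper bound sublinear in $d$ and the first matching memory bounds for this problem. The logarithmic exponents are large, and we have not optimized them.

Both randomization and the additive form of (2) are essential. Without either one, $\Omega(dk)$ bits are needed (Proposition 13).

Sections 2 and 3 treat an algorithm that stores real numbers and is given a norm bound. Section 4 removes these assumptions, and Section 5 proves the lower bounds.

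## 2 Small memory online PCA algorithm

Let $m=2^J$, with $J\ge8$ even and $2k\le m\le d$. The letter $C$ denotes absolute constants that may change from line to line.

Algorithm 1 compresses each input to $\mathbb R^m$ and passes it through a chain of $N=C_0kJ^7$ *cells*, where $C_0$ is a large constant. Each cell absorbs part of the stream and forwards the rest. Whatever leaves the last cell is regarded as noise and subtracted.

**Algorithm 1** Online PCA with a known norm bound

```
input: X, k, an m×d matrix S, a positive number W ≥ ‖SX‖_F²
initialize N independent cells
for t = 1, ..., n do
    z_t = S x_t / √W ;   r = z_t
    for j = 1, ..., N do   r ← Cell_j(r)
    yield: y_t = √W · Re(z_t − r)
```

A cell stores a step size $\zeta\in\mathbb C$ and two vectors $v,b\in\mathbb C^m$. Initially $b=0$ and $v$ is uniform in $\{\pm m^{-1/2}\}^m$. Independently, $\zeta$ has density proportional to $|\zeta|^{-2}$ on $\{\operatorname{Re}\zeta\ge1,\ |\zeta|\le m^2\}$. Put $\beta=\sqrt{\operatorname{Re}\zeta}/(2|\zeta|)$.

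```
Cell(z):
    if the cell has stopped or z = 0, return z
    θ = the largest number in [0,1] with ‖exp(θ ζ z z*) v‖ ≤ 2
    α = (exp(θ ζ ‖z‖²) − 1) · z*v / ‖z‖²
    v ← v + α z                       (this equals exp(θ ζ z z*) v)
    if ‖v‖ = 2, mark the cell as stopped
    s = β α ;   c = √(1 − |s|²)
    (b, r) ← (c b + s z,  c z − conj(s) b)
    return r
```

The vector $v$ follows Oja's rule until its norm doubles. Its only role is to choose rotations that move energy from the stream into $b$. Chains of such rotations are classical in recursive least squares [15].

**Theorem 1.** *Algorithm 1 stores $O(mkJ^7)$ numbers besides $S$, and $\|Y\|_F^2\le4W$. For every fixed $X,S,W$ and every $\Phi\in\mathcal O_{d,m}$,*

$$\mathbb E\big(\|X-\Phi Y\|_F^2-\mathrm{OPT}_k\big)_+\le \frac{6kW}m+CkJ^{16}\,\|X-\Phi SX\|_2^2 .$$

The chain multiplies the compressed stream on the right by a contraction $G$. Lemma 7 shows that little more than the optimal rank $2k$ residual passes through. Lemma 4 shows that the top $m$ singular values of $I-G$ sum to only $\tilde O(k)$. Lemma 2 turns these two facts into the theorem. Finally, Lemma 8 shows that a random $S$ admits an isometry with $\mathbb E\|X-\Phi SX\|_2^2=O(\|X\|_F^2/m)$. The algorithm never computes this isometry.

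## 3 Proofs of main lemmas

Write $\|A\|_{(m)}$ for the sum of the $m$ largest singular values of $A$, and $\langle A,A'\rangle=\operatorname{Re}\operatorname{Tr}(A^*A')$.

**Lemma 2.** *Let $\hat X$ have rank at most $m$, and let $\gamma=\|X-\hat X\|_2$. Let $\|G\|_2\le1$ and $\|I-G\|_{(m)}\le D$, where $D\ge k$. Put $\xi=(\|\hat XG\|_F^2-\mathrm{OPT}_{2k}(\hat X))_+$. Then*

$$\|X-\hat X(I-G)\|_F^2\le\mathrm{OPT}_k(X)+2\xi+19D^2\gamma^2/k .$$

*Proof.* Put $E=X-\hat X$, $R=\hat XG$ and $H=I-G$. The error matrix is $E+R$. Let $P$ project onto the top $2k$ left singular vectors of $X$. Let $Q=I-P$, $\sigma=\sigma_{2k+1}(X)$ and $A=Q\hat X$.

We have $\|A\|_2\le\sigma+\gamma$. Since $A$ has rank at most $m$, also $\|AH\|_*\le D(\sigma+\gamma)$. Therefore

$$0\le g:=\|A\|_F^2-\|AG\|_F^2\le2\langle A,AH\rangle\le2D(\sigma+\gamma)^2 .$$

Comparing $Q(E+R)=QE+AG$ with $QX=QE+A$ gives

$$\|Q(E+R)\|_F^2=\mathrm{OPT}_{2k}(X)-g-2\langle QE,AH\rangle\le\mathrm{OPT}_k(X)-k\sigma^2-g+2D\gamma(\sigma+\gamma).$$

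Since $\mathrm{OPT}_{2k}(\hat X)\le\|A\|_F^2$, we have $\|PR\|_F^2=\|R\|_F^2-\|AG\|_F^2\le\xi+g$. Hence

$$\|P(E+R)\|_F^2\le\big(\sqrt{2k}\,\gamma+\sqrt{\xi+g}\big)^2\le g+2\xi+4k\gamma^2+4D\gamma(\sigma+\gamma).$$

Add the two bounds. The terms $g$ cancel, and $6D\gamma\sigma-k\sigma^2\le9D^2\gamma^2/k$. □

We next study a single cell with a fixed input $Z=[z_1,\dots,z_n]\in\mathbb C^{m\times n}$ and output $R$. A subscript $t$ refers to step $t$, and idle steps have $s_t=0$ and $c_t=1$. Let $\pi_t=c_1\cdots c_t$, with $\pi_0=1$.

**Observation 3.** *We have $|s_t|^2\le(\|v_t\|^2-\|v_{t-1}\|^2)/8$. Consequently $\sum_t|s_t|^2\le1/2$ and $\pi_t^2\ge1/2$.*

*Proof.* Let $v(a)=e^{a\zeta z_tz_t^*}v_{t-1}$. Then

$$\alpha_t=\zeta\int_0^{\theta}z_t^*v(a)\,da,\qquad \frac d{da}\|v(a)\|^2=2\operatorname{Re}\zeta\,|z_t^*v(a)|^2 .$$

Cauchy–Schwarz and $\theta\le1$ give the first claim. The sum telescopes to at most $3/8$, and $\pi_t^2\ge1-\sum_i|s_i|^2$. □

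**Lemma 4.** *We have $\|R\|_F^2=\|Z\|_F^2-\|b_n\|^2$. Moreover $R=ZG$, where $\|G\|_2\le1$ and $\|I-G\|_{(m)}\le J+2$.*

*Proof.* Each step multiplies $[b,z_t]$ on the right by a $2\times2$ unitary matrix. So $[b_n,R]=[0,Z]\,\mathcal U$ for a unitary $\mathcal U$, and we take $G$ to be the corresponding submatrix. It remains to bound $I-G$.

Unrolling the recursion gives

$$b_t=\sum_{i\le t}(\pi_t/\pi_i)s_iz_i. \tag{3}$$

Thus $I-G$ is upper triangular. Its diagonal entries $1-c_t$ sum to at most $1/2$. For $i<t$, its $(i,t)$ entry is $p_iq_t$, where $p_i=s_i/\pi_i$ and $q_t=\bar s_t\pi_{t-1}$. By Observation 3, $\|p\|,\|q\|\le1$.

We use the standard dyadic decomposition of a triangle. Give index $t$ the $J$-bit label $\min\{m-1,\lfloor m\sum_{i<t}|p_i|^2\rfloor\}$, which is nondecreasing in $t$. Fix a bit position. The pairs $i<t$ whose labels first differ there form rank one blocks, with disjoint rows and disjoint columns. Their total nuclear norm is at most $\|p\|\|q\|\le1$.

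For each $t$, the earlier indices with the same label satisfy $\sum|p_i|^2\le1/m$. The remaining entries therefore have Frobenius norm at most $m^{-1/2}$, and contribute at most $1$ to $\|\cdot\|_{(m)}$. □

Let $\lambda=\|Z\|_2^2>0$ and $F(\zeta)=e^{\zeta z_nz_n^*}\cdots e^{\zeta z_1z_1^*}$. The next lemma finds many step sizes of order roughly $1/\lambda$ at which this product is large. Its doubling argument is due to Domar [16].

**Lemma 5.** *The set $\Omega=\{\zeta:|\zeta|\le4J/\lambda,\ \|F(\zeta)\|_2>m\}$ has area at least $\pi/(2\lambda^2)$.*

*Proof.* Let $u$ be a top left singular vector of $Z$, and let $f(\zeta)=u^*F(\zeta)u$. This function is entire, with $f(0)=1$, $f'(0)=\lambda$ and

$$\ln|f(\zeta)|\le\ln\|F(\zeta)\|_2\le\|Z\|_F^2(\operatorname{Re}\zeta)_+\le m\lambda(\operatorname{Re}\zeta)_+ . \tag{4}$$

Let $\eta=2J/\lambda$, and let $\mu$ be the maximum of $\ln|f|$ on the right semicircle of radius $\eta$. In the right half disc, this arc has harmonic measure $\frac4\pi\arctan(x/\eta)$ at $x\in(0,\eta)$. Since $|f|\le1$ on the imaginary axis, the maximum principle gives $\ln|f(x)|\le\frac{4\mu}\pi\arctan(x/\eta)$. Dividing by $x$ and letting $x\to0$ yields $\mu\ge\pi J/2\ge1+\ln m$.

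The subharmonic function $\phi=(\ln|f|-\ln m)_+$ is therefore at least $1$ at a point of modulus $\eta$. Suppose $\Omega$ has area less than $\pi/(2\lambda^2)$. Then $\phi$ vanishes on at least half of any disc of radius $1/\lambda$ inside $\{|\zeta|\le2\eta\}$. By the sub-mean value inequality, such a disc contains a point where $\phi$ is at least twice its value at the center.

After $2J$ such moves we reach a point with $|\zeta|\le2\eta$ and $\phi\ge2^{2J}=m^2$. But (4) gives $\phi\le4mJ<m^2$ there. □

**Lemma 6.** *If $\|Z\|_F\le2$ and $\lambda\ge1/m$, then $\|b_n\|^2\ge\lambda/(CJ^3)$ with probability at least $1/(CJ^3)$.*

*Proof.* By (4), points of $\Omega$ have $\operatorname{Re}\zeta>(\ln m)/4>1$. Also $4J/\lambda\le m^2$. So the density of $\zeta$ is at least $\lambda^2/(CJ^3)$ throughout $\Omega$.

The points of $\Omega$ with $\operatorname{Re}\zeta<1/(16J\lambda)$ have area at most $1/(2\lambda^2)$. The rest have area at least $1/\lambda^2$. Hence, with probability at least $1/(CJ^3)$, both $\|F(\zeta)\|_2>m$ and $\beta^2\ge\lambda/(CJ^3)$.

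Fix such a $\zeta$, and let $q$ be a top right singular vector of $F(\zeta)$. We have $\mathbb E|q^*v_0|^2=1/m$ and $\mathbb E|q^*v_0|^4\le3/m^2$. By the Paley–Zygmund inequality, $|q^*v_0|\ge1/(2\sqrt m)$ with probability at least $3/16$. In that case the cell stops, since otherwise $v_n=F(\zeta)v_0$ would have norm at least $\sqrt m/2>2$.

Let $\tau$ be the stopping step. The weights $\omega_t=\pi_\tau/\pi_t$ are nondecreasing, with $\omega_1\ge1/\sqrt2$ and $\omega_\tau=1$. Since $s_tz_t=\beta(v_t-v_{t-1})$, summation by parts in (3) gives

$$b_n/\beta=v_\tau-\omega_1v_0-\sum_{1\le t<\tau}(\omega_{t+1}-\omega_t)v_t .$$

This vector has norm at least $2-\omega_1-2(1-\omega_1)\ge1/\sqrt2$. □

We now return to the chain. Let $Z=SX/\sqrt W$, and let $R_j=ZG_1\cdots G_j$ be the output of cell $j$. As in adaptive sampling [17], many small reductions of the residual add up.

**Lemma 7.** *Let $\xi_j=(\|R_j\|_F^2-\mathrm{OPT}_{2k}(Z))_+$. Then $\mathbb E\xi_N\le3k/m$.*

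*Proof.* Split $R_j$ along the top $2k$ left singular vectors of $Z$ and their complement. Since the $G_i$ are contractions,

$$\|R_j\|_F^2\le2k\|R_j\|_2^2+\mathrm{OPT}_{2k}(Z). \tag{5}$$

So $\|R_j\|_2^2\ge\xi_j/(2k)$. Cell $j+1$ is independent of $R_j$, and Lemma 6 applies to it whenever $\xi_j\ge2k/m$. With $\kappa=1/(CkJ^6)$, we obtain

$$\mathbb E[\xi_{j+1}\mid R_j]-2k/m\le(1-\kappa)(\xi_j-2k/m).$$

This also holds when $\xi_j<2k/m$, because $\xi_{j+1}\le\xi_j$. Finally, $\xi_0\le1$, and $(1-\kappa)^N\le1/m$ for large $C_0$. □

*Proof of Theorem 1.* By scaling, assume $W=1$. For $G=G_1\cdots G_N$ we have $Y=\operatorname{Re}(Z(I-G))$, so $\|Y\|_F\le2$. Since $I-G=\sum_jG_1\cdots G_{j-1}(I-G_j)$, Lemma 4 gives $\|I-G\|_{(m)}\le D:=N(J+2)$. Apply Lemma 2 with $\hat X=\Phi Z$, and then Lemma 7. Taking the real part of the error matrix does not increase its norm. □

**Lemma 8.** *Let the entries of $S$ be uniform in $\{\pm m^{-1/2}\}$ and $4(J+1)$-wise independent. For every $X$ there is $\Phi=\Phi(X,S)\in\mathcal O_{d,m}$ with*

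$$\mathbb E\|X-\Phi SX\|_2^2\le C\|X\|_F^2/m .$$

*Proof.* For $V\in\mathcal O_{d,j}$ with $j\le m$, let $\Delta=V^TS^TSV-I$ and $\delta(V)=\|\Delta\|_2$. We first note that

$$\mathbb E\,\delta(V)^2\le Cj/m. \tag{6}$$

For fully independent signs, $\delta(V)\le C\max(a,a^2)$ with probability at least $1-2e^{-t^2}$, where $a=(\sqrt j+t)/\sqrt m$ [18, Theorem 4.6.1]. For $p=\lceil\log_22j\rceil$, integration gives $(\mathbb E\operatorname{Tr}\Delta^{2p})^{1/p}\le Cj/m$. This trace has degree $4p$ in the signs, so its expectation is the same for our $S$. Jensen's inequality gives (6).

Extend the left singular vectors of $X$, in order, to an orthonormal basis of $\mathbb R^d$. Cut the first $m$ into blocks $V_0,\dots,V_J$ of sizes $1,1,2,4,\dots,m/2$. Cut the rest into blocks of size $m$, the last possibly smaller.

Put $A_i=SV_i$. By successive polar decompositions, choose an orthogonal matrix $[Q_0,\dots,Q_J]$ and positive semidefinite matrices $P_i$ with

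$$(I-Q_{<i}Q_{<i}^T)A_i=Q_iP_i .$$

Define $\Phi=\sum_{i\le J}V_iQ_i^T$, which is an isometry.

Let $\delta_i=\delta([V_0,\dots,V_i])$. We claim that $\|A_i-Q_i\|_2\le5\delta_i$. If $\delta_i>1/2$, this follows from $\|A_i\|_2\le\sqrt{1+\delta_i}$. Otherwise $A_{<i}$ has singular values at least $1/\sqrt2$ and the same range as $Q_{<i}$. Since $\|A_{<i}^TA_i\|_2\le\delta_i$, the matrix $T=Q_{<i}^TA_i$ has norm at most $\sqrt2\delta_i$. From $P_i^2=A_i^TA_i-T^TT$ we get $\|P_i-I\|_2\le\|P_i^2-I\|_2\le2\delta_i$. The claim follows from $A_i-Q_i=Q_{<i}T+Q_i(P_i-I)$.

Now $(I-\Phi S)V_i=\Phi(Q_i-A_i)$, and a later block $V$ has $\|(I-\Phi S)V\|_2\le1+\sqrt{1+\delta(V)}$. By (6), every block $V$ satisfies $\mathbb E\|(I-\Phi S)V\|_2^2\le Cj_V/m$. Here $j_V$ is the size of the preceding block, and $V_0$ counts as preceding itself.

Let $\sigma_V$ be the largest singular value of $X$ in block $V$. Then

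$$\|X-\Phi SX\|_2^2\le\sum_V\sigma_V^2\|(I-\Phi S)V\|_2^2 .$$

Each $j_V\sigma_V^2$ is at most the sum of the squared singular values in the preceding block. So $\sum_Vj_V\sigma_V^2\le2\|X\|_F^2$. □

## 4 General online PCA algorithm

In [1], doubling an estimate of the norm enlarges the target dimension, because directions from earlier phases occupy coordinates. Here all phases can share the same coordinates, because Theorem 1 holds for every isometry.

**Algorithm 2** Online PCA in small memory

```
input: X, k, ε
m = the least 2^J, with J ≥ 8 even, such that m ≥ C₁ k J¹⁷ / ε
draw S as in Lemma 8 ;   w = W = 0
for t = 1, ..., n do
    w ← w + ‖x_t‖² + ‖S x_t‖²
    if w > W then
        W ← the least power of two that is at least w
        restart Algorithm 1 with S, W and fresh cells
    yield: the output of Algorithm 1 on x_t
```

Here $C_1$ is a large constant. Zero inputs are mapped to zero and otherwise ignored. If $m>d$, we simply output $y_t=x_t$.

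**Theorem 9.** *Let $0<\varepsilon<1$ and $L=\log(2k/\varepsilon)$. Algorithm 2 satisfies*

$$\mathbb E(\mathrm{ALG}-\mathrm{OPT}_k)_+\le\varepsilon\|X\|_F^2 .$$

*Its target dimension is $O(kL^{17}/\varepsilon)$. It can be implemented with $O(k^2L^{24}\log(nd)/\varepsilon)$ bits.*

*Proof.* Condition on $S$. This fixes the phases $X^{(p)}$ between restarts and their bounds $W_p$. Let $W_*$ be the last bound. Take $\Phi$ from Lemma 8 for the whole stream, and let $\gamma=\|X-\Phi SX\|_2$. Then

$$\|X^{(p)}-\Phi SX^{(p)}\|_2\le\gamma,\qquad\sum_p\mathrm{OPT}_k(X^{(p)})\le\mathrm{OPT}_k(X).$$

Apply Theorem 1 with this $\Phi$ to the last $J$ phases. An earlier phase costs at most $(\|X^{(p)}\|_F+\|Y^{(p)}\|_F)^2\le9W_p$. The $W_p$ are distinct powers of two, so the earlier ones sum to at most $2W_*/m$. Hence

$$\mathbb E\big[(\mathrm{ALG}-\mathrm{OPT}_k)_+\mid S\big]\le CkW_*/m+CkJ^{17}\gamma^2 .$$

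Since $\mathbb EW_*\le C\|X\|_F^2$, Lemma 8 and the choice of $m$ prove the error bound.

The seed of $S$ takes $O(J\log d)$ bits, and the cells hold $O(mkJ^7)$ numbers. Appendix A shows that $O(\log(nd))$ bits per number suffice. □

By Markov's inequality, running with $\varepsilon/3$ gives (2) with probability at least $2/3$.

## 5 Lower bounds

In this section $c_0>0$ is a small absolute constant.

**Theorem 10.** *Let $\varepsilon\le c_0$, $k\le\ell\le\varepsilon d$ and $n\ge d$. A randomized algorithm that satisfies (2) with probability at least $2/3$ on every input uses $\Omega(k^2/\varepsilon)$ bits.*

The hard input is a weak rank $k$ signal in isotropic noise. Let $\rho=100\sqrt\varepsilon$, and let $A$ be a $d\times k$ standard Gaussian matrix. Given $A$, the inputs are independent copies of

$$x=\big(\rho Au+\sqrt{1-\rho^2}\,g\big)/\sqrt d ,$$

where $u$ is uniform on the unit sphere of $\mathbb R^k$ and $g\sim N(0,I_d)$.

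In the next two lemmas, $M$ takes finitely many values and $(A,M)$ is independent of $(u,g)$. Its entropy $H(M)$ is measured in nats. The first lemma is an average case form of the known lower bound for distributed correlation estimation [19, 20].

**Lemma 11.** *Every $h=h(x,M)\in\mathbb R^k$ satisfies $\mathbb E\langle h,u\rangle\le\frac\rho k\sqrt{2H(M)\,\mathbb E\|h\|^2}$.*

*Proof.* For any orthonormal basis $e_1,\dots,e_k$, the vectors $Ae_i$ are independent, so $\sum_iI(M;Ae_i)\le H(M)$. Averaging over bases gives $I(M;Au\mid u)\le H(M)/k$.

If $a,a'$ are $\rho$-correlated standard Gaussian vectors and $M\to a\to a'$ is a Markov chain, then $I(M;a')\le\rho^2I(M;a)$. This is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup [21, Chapter 5]. We apply it for each fixed $u$. Since each of $x$ and $M$ is independent of $u$,

$$I(u;x,M)=I(u;M\mid x)\le I(u,x;M)=I(M;x\mid u)\le\rho^2H(M)/k .$$

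The uniform law on the sphere satisfies $\mathbb Ee^{\langle a,u\rangle}\le e^{\|a\|^2/(2k)}$. By the variational formula, a law with mean $\mu$ has relative entropy at least $k\|\mu\|^2/2$ from it. Therefore $\mathbb E\|\mathbb E[u\mid x,M]\|^2\le2\rho^2H(M)/k^2$. Cauchy–Schwarz completes the proof. □

An online PCA algorithm estimates $u$ only up to an unknown isometry into $\mathbb R^\ell$. Revealing that isometry would cost about $k\ell$ bits, which is too much. The next lemma reveals only $O(k^2)$.

**Lemma 12.** *Let $y=y(x,M)\in\mathbb R^\ell$ and $K=\mathbb E[yu^T\mid A,M]$. Then*

$$\mathbb E\|K\|_*\le C\rho\sqrt{\big(1+H(M)/k^2\big)\,\mathbb E\|y\|^2}.$$

*Proof.* Let $T$ be an independent $k\times\ell$ matrix with independent $N(0,1/k)$ entries. For fixed $K$, let $\Sigma$ be the diagonal matrix of its singular values. Then $\|TK\|_*$ is distributed as $\|T_0\Sigma\|_*$, where $T_0$ is $k\times k$ with the same entry distribution.

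We have $\|T_0\Sigma\|_*\ge\operatorname{Tr}((T_0^TT_0)^{1/2}\Sigma)$. By rotation invariance $\mathbb E(T_0^TT_0)^{1/2}=aI$, where $a$ is the mean of a random singular value of $T_0$. That singular value has second moment $1$ and fourth moment $2+1/k$. Hölder's inequality gives $a\ge1/\sqrt3$, so $\mathbb E_T\|TK\|_*\ge\|K\|_*/\sqrt3$.

Now fix $T$. Take a $1/2$-net of size at most $5^{k^2}$ in the spectral unit ball of $k\times k$ matrices. It contains some $O=O(A,M)$ with $\langle O,TK\rangle\ge\|TK\|_*/2$.

Apply Lemma 11 to $M'=(M,O)$ and $h=O^TTy$. Here $H(M')\le H(M)+2k^2$, $\|h\|\le\|Ty\|$ and $\mathbb E\langle h,u\rangle=\mathbb E\langle O,TK\rangle$. Average over $T$, using Jensen's inequality and $\mathbb E_T\|Ty\|^2=\|y\|^2$. □

*Proof of Theorem 10.* Write $U=[u_1,\dots,u_n]$ and $\Gamma=[g_1,\dots,g_n]$. By standard Gaussian bounds, the following hold together with probability at least $0.9$: the singular values of $A/\sqrt d$ lie in $[1/2,2]$, $\|\Gamma\|_2\le3\sqrt n$, and all input norms lie in $[2^{-n},2^n]$.

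On this event $\|X\|_F^2\le25n$. The projection of $X$ onto the range of $A$ has Frobenius norm at least $\rho\sqrt n/2-3\sqrt{kn/d}\ge47\sqrt{\varepsilon n}$. So (1) and (2) imply

$$2\|XY^T\|_*\ge\|Y\|_F^2+1600\,\varepsilon n .$$

On the other hand, $\ell\le\varepsilon d$ gives $\|XY^T\|_*\le2\rho\|YU^T\|_*+3\sqrt{\varepsilon n}\,\|Y\|_F$. Combining these,

$$4\rho\|YU^T\|_*\ge\tfrac12\|Y\|_F^2+0.15\rho^2n .$$

Also $\|YU^T\|_*\le\sqrt n\|Y\|_F$. Therefore, with probability at least $1/2$,

$$\|Y\|_F^2\le\Lambda:=64\rho^2n\qquad\text{and}\qquad\|YU^T\|_*\ge\rho n/30. \tag{7}$$

Fix the algorithm's random string so that this remains true.

Let $\tilde y_t=y_t$ if both $\sum_{i<t}\|y_i\|^2\le\Lambda$ and $\|y_t\|^2\le\Lambda$. Otherwise let $\tilde y_t=0$. Then always $\|\tilde Y\|_F^2\le2\Lambda$, and (7) gives $\mathbb E\|\tilde YU^T\|_*\ge\rho n/60$.

Let $M_t$ be the state before step $t$, together with the bit recording the first of the two conditions. Then $\tilde y_t$ is a function of $(x_t,M_t)$, and $H(M_t)\le B+1$.

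Put $K_t=\mathbb E[\tilde y_tu_t^T\mid A,M_t]$. The matrices $\tilde y_tu_t^T-K_t$ are martingale differences with $k$ columns. Their sum thus has expected nuclear norm at most $\sqrt{2k\Lambda}$. Lemma 12 and Cauchy–Schwarz give

$$\rho n/60\le\sqrt{2k\Lambda}+C\rho\sqrt{(1+B/k^2)\,n\Lambda}.$$

Since $k\le\varepsilon n$, this says that $1\le C\sqrt{\varepsilon(1+B/k^2)}$. For small $c_0$ the theorem follows. □

**Proposition 13.** *Let $n\ge2k$ and $\ell\ge k$. Each of the following requires $\Omega(dk)$ bits.*

1. *A deterministic algorithm satisfying (2), for $\varepsilon\le c_0$ and $\ell\le c_0d$.*
2. *A randomized algorithm achieving any finite multiplicative error with probability $2/3$, for $k\ge2$ and $\ell\le c_0d/\log d$.*

*Proof.* For the first claim, the Gilbert–Varshamov bound gives $2^{\Omega(dk)}$ matrices $V\in\{\pm d^{-1/2}\}^{d\times k}$ with pairwise inner products at most $k/100$. We pad all inputs with zeros. On input $[V,V]$ we have $\mathrm{OPT}_k=0$. So the outputs $[Y_1,Y_2]$ satisfy $\|Y_1-Y_2\|_F=O(\sqrt{\varepsilon k})$ and $\|Y_1\|_F=(1+O(\sqrt\varepsilon))\sqrt k$.

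Partition the possible $Y_1$ into $2^{O(k\ell)}$ sets of diameter $\sqrt k/1000$. Unless $B=\Omega(dk)$, two matrices $V\ne V'$ give the same set and the same state after $k$ steps. On input $[V',V]$, the output is then within $(0.001+O(\sqrt\varepsilon))\sqrt k$ of $[Y_1,Y_1]$. For every isometry $\Phi$,

$$\|[V',V]-\Phi[Y_1,Y_1]\|_F^2\ge2k+2\|Y_1\|_F^2-2\sqrt{2.02k}\,\|Y_1\|_F\ge(1.15-O(\sqrt\varepsilon))k .$$

Thus $\mathrm{ALG}\ge1.1k$, whereas $\mathrm{OPT}_k\le k$ and $\|X\|_F^2=2k$. This contradicts (2).

For the second claim, Alice feeds in the columns of $V\in\{\pm d^{-1/2}\}^{d\times(k-1)}$. She sends the state and her outputs, each rounded to within $1/(2\sqrt d)$. On a successful run these are unit vectors, so $B+O(k\ell\log d)$ bits suffice. Bob feeds in $e_i$. Since $\mathrm{OPT}_k=0$, success implies $\langle y_j,y_k\rangle=V_{ij}$, and he learns that entry. One-way indexing on $d(k-1)$ bits needs $\Omega(dk)$ communication, even with public coins [22]. □

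## References

[1] C. Boutsidis, D. Garber, Z. Karnin, E. Liberty. Online principal components analysis. SODA 2015.

[2] Z. Karnin, E. Liberty. Online PCA with spectral bounds. COLT 2015.

[3] A. Bhaskara, S. Lattanzi, S. Vassilvitskii, M. Zadimoghaddam. Residual based sampling for online low rank approximation. FOCS 2019.

[4] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. Woodruff, S. Zhou. Near optimal linear algebra in the online and sliding window models. FOCS 2020.

[5] D. Woodruff. Low rank approximation lower bounds in row-update streams. NIPS 2014.

[6] T. Sarlós. Improved approximation algorithms for large matrices via random projections. FOCS 2006.

[7] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC 2009.

[8] M. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. STOC 2015.

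[9] Y. Li, H. Lin, D. Woodruff. Optimal sketching for residual error estimation for matrix and vector norms. arXiv:2408.08494.

[10] V. Sharan, P. Gopalan, U. Wieder. Efficient anomaly detection via matrix sketching. NeurIPS 2018.

[11] E. Oja. A simplified neuron model as a principal component analyzer. J. Math. Biol., 1982.

[12] E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. FOCS 2024.

[13] G. Buzaglo, D. Garber, E. Hazan, O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107.

[14] D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. Comm. Math. Phys., 2017.

[15] J. McWhirter. Recursive least-squares minimization using a systolic array. Proc. SPIE, 1983.

[16] Y. Domar. On the existence of a largest subharmonic minorant of a given function. Ark. Mat., 1957.

[17] A. Deshpande, S. Vempala. Adaptive sampling and fast low-rank matrix approximation. RANDOM 2006.

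[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.

[20] K. R. Sahasranand, H. Tyagi. Communication complexity of distributed high dimensional correlation testing. arXiv:2005.10571.

[21] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[22] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Comput. Complexity, 1999.

## A Finite precision implementation of Algorithm 2

Store $w$ in floating point, rounding up by a factor of at most $1+1/n$ per step. This changes $W_*$ by at most a constant factor and takes $O(\log(nd))$ bits.

Let $\delta=(nm)^{-10}$ and $\delta'=Nn\delta$, and note that $N\le m$ for large $C_1$. After each step, round the real and imaginary parts of $v$ and $b$ toward zero on a dyadic grid, moving each vector by at most $\delta$. The stopping test is made before rounding. The vector $v_0$ is stored exactly, since $J$ is even. Draw a step size $\zeta_0$ as before, and store its rounding $\zeta$, with $|\zeta-\zeta_0|\le\delta$. We check each part of the analysis.

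**Observation 3 and Lemma 4.** Rounding lowers $\|v\|^2$ by at most $4\delta$ per step. So $\sum_t|s_t|^2\le(3+4n\delta)/8\le1/2$. Define $G$ and $\tilde b_t$ by the unrounded recursion, using the coefficients $c_t,s_t$ actually chosen. Lemma 4 holds for them.

Since $\|b_t-\tilde b_t\|\le n\delta$, a cell's output differs from its input times $G$ by at most $n\delta$ in Frobenius norm. Along the chain,

$$\|R_j-ZG_1\cdots G_j\|_F\le\delta' .$$

In particular $\|R_j\|_F\le2$, and all stored vectors have norm at most $3$. Each stored number therefore takes $O(\log(nm))$ bits.

**Lemma 6.** Consider the same event for $(\zeta_0,v_0)$. If the cell never stops, then $v_t=e^{\zeta_0z_tz_t^*}v_{t-1}+e_t$, where $\|e_t\|\le\delta+2(e^{4\delta}-1)\le10\delta$. The inverses of these factors are contractions. Hence $v_n=F(\zeta_0)(v_0+e)$ with $\|e\|\le10n\delta\le1/(4\sqrt m)$. This gives $\|v_n\|\ge\sqrt m/4>2$, a contradiction.

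So the cell stops, and summation by parts gives $\|\tilde b_n\|\ge\beta(1/\sqrt2-n\delta)\ge\beta/2$. Rounding $\zeta_0$ changes $\beta$ by at most a constant factor. Lemma 6 thus holds for $\tilde b_n$.

**Lemma 7 and the theorems.** Inequality (5) and the bound $\|R_{j+1}\|_F^2\le\|R_j\|_F^2-\|\tilde b_n\|^2$ now hold up to an additive $5\delta'$. The proof of Lemma 7 applies unchanged to

$$\big(\|R_j\|_F^2-\mathrm{OPT}_{2k}(Z)-5(j+1)\delta'\big)_+ .$$

Finally, the output of a phase differs from $\sqrt W\operatorname{Re}(Z(I-G_1\cdots G_N))$ by at most $\delta'\sqrt W$, and its input has squared norm at most $W$. Altogether, rounding adds $O(N\delta'W)=O(W/m)$ to the error bound for that phase. This is absorbed by the term $CkW_*/m$ in the proof of Theorem 9. □
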